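# Nearly Tight Regret for Private Sparse Online Learning over a Data Center Network That Is Invaded Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private distributed online learners often pay a price linear in the number $n$ of features, and it is natural to hope that a Lasso constraint removes it. We show that it cannot if privacy must survive a single reading of the network's memory. We consider $m$ data centers, $T$ rounds, the hinge loss, features in $[-1,1]^n$, models in the unit $\ell_1$ ball, and an arbitrary stream fixed in advance. For $\epsilon\le1$ and large $n$, every such $\epsilon$-differentially private algorithm has worst-case regret $\Omega(\min\{mT,\,n^{1-o(1)}/\epsilon\})$. The best earlier lower bound we know grows as $\sqrt n$, and without an invasion a trusted learner depends only logarithmically on $n$. More generally, for $(\epsilon,\delta)$-privacy with $\delta\le(\epsilon/n)^2$, the price of privacy is $\sqrt{n\Lambda}/\epsilon$ with $\Lambda=\min\{n,\ln(1/\delta)\}$, capped at $mT$. This is tight up to $\Lambda^{o(1)}$ and logarithmic factors when links between centers are secret. The proof shows that a memory which barely reacts to small fluctuations of a feature, at every time scale, cannot react to a large persistent bias in it.

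## I. Introduction

Li et al. [1] study data centers that jointly learn a linear classifier from a stream of social data. Their algorithm uses a Lasso step to cope with high dimension, and Laplace noise to protect users when a data center is invaded. The two ingredients do not help each other in their analysis: the privacy term of their regret bound is proportional to $n/\epsilon$, however sparse the model is. We ask how far this dependence can be improved.

We require privacy against an intruder who reads the memory of the network once and also sees the published models. This is pan-privacy, introduced by Dwork et al. [2]. The guarantee stated in [1] concerns messages only. However, centers that retain nothing except differentially private broadcasts meet our requirement at no further cost. We allow far more general algorithms, with secret links and unlimited memory.

Earlier work leaves a wide gap. For a trusted learner that is never invaded, Asi et al. [3] obtain regret $O(\sqrt T\log n/\epsilon)$ under pure privacy, when $m=1$ and the stream is fixed in advance. The federated lower bounds of Gao et al. [4] are also logarithmic in $n$. Under pan-privacy, Cheu and Ullman [5] prove that selecting the best of $n$ features takes $\Omega(\sqrt n/\epsilon)$ records. Pan-private counters [6], [7], combined with the learner of Agarwal and Singh [8], nearly match this when $\delta$ is inverse polynomial, but cost about $n/\epsilon$ when $\delta=0$. Two invasions would already reduce the model to local privacy [9], so we allow only one.

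Known arguments do not seem to close the gap. The argument of [5] applies to Gaussian counters too, so it stops at $\sqrt n$. Decoding arguments [10] show that a private memory cannot recall an earlier phase of the stream. That does not force regret, because a learner can follow whichever feature is good in the current phase. The polynomial lower bounds in [3] need an adaptive adversary, and two-party arguments [11] need the communication itself to be private.

Our hard stream lets every feature fluctuate at every time scale, with an amplitude too small to be worth following. One feature also has a larger, constant advantage. There are three contributions.

1) We prove an inequality for Markov chains that bounds the response to the constant advantage by the total response to the fluctuations (Lemma 2). Privacy keeps the latter linear in the length of the stream, up to a subpolynomial factor (Lemma 1).

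2) In the setting of the abstract, we deduce a regret lower bound of order $\min\{mT,\ \sqrt{n\Lambda}\,\Lambda^{-o(1)}/\epsilon\}$ (Theorem 2). For pure privacy this raises the exponent of $n$ from $1/2$ to $1-o(1)$.

3) We check that the known counters match this bound (Theorem 3). Only the lower bound is new.

The lower bound concerns models that stay in the $\ell_1$ ball. Its stream is not identically distributed, so it does not subsume the i.i.d. results of [5].

Several ideas are borrowed. Hybrids over a pan-private stream come from [5], and bounding information by group privacy comes from [11]. Steinke and Ullman [12] used group privacy to interpolate in $\delta$. Our fluctuations are the broadcast process on a tree [13]. Multiscale losses were used for a different purpose by Dekel et al. [14].

Section II gives the model and the hard stream. Section III analyzes what a private memory can retain. Section IV derives the regret bounds, and Section V concludes.

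## II. System Model

### A. Data Center Network

In each of $T$ rounds, each of $m$ centers receives one record. The $mT$ records are processed one at a time. Let $\sigma_\nu$ be the *state* after $\nu$ records: everything stored anywhere in the network, including all models published so far. An algorithm draws $\sigma_\nu$ from an arbitrary Markov kernel that depends on $\nu$, on $\sigma_{\nu-1}$ and on the new record. States lie in standard Borel spaces.

Memory, computation and communication are unrestricted. Our lower bound therefore holds for every communication graph, and also for $m=1$.

### B. Sparse Online Learning

**Assumption 1.** A record is a pair $(x,y)\in[-1,1]^n\times\{\pm1\}$. Before round $t$ the network publishes a model $w_t$ in $W=\{w:\|w\|_1\le1\}$. The record of center $i$ in round $t$ gives the loss $f_t^i(w)=[1-y_t^i\langle w,x_t^i\rangle]_+$.

As in [1], $w_t$ may be the average of local models. On $W$ the hinge loss equals $1-y\langle w,x\rangle$. We call $y\langle w,x\rangle$ the *gain*.

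### C. Differential Privacy

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-pan-private* if, for every fixed $\nu$, every event $E$, and every two streams differing in one record,
$$\Pr[(\sigma_\nu,w_1,\dots,w_T)\in E]\le e^\epsilon\Pr[(\sigma'_\nu,w'_1,\dots,w'_T)\in E]+\delta.$$

Throughout, $0<\epsilon\le1$ and $\Lambda=\min\{n,\ln(1/\delta)\}$, with $\Lambda=n$ if $\delta=0$. Iterating the definition gives *group privacy*: for streams differing in $\ell$ records, the inequality holds with parameters $\ell\epsilon$ and $\delta(e^{\ell\epsilon}-1)/\epsilon$.

### D. The Hard Stream

The stream has integer parameters $b\ge2$, $h\ge1$ and $F\ge1$. Put
$$M=b^h,\qquad \theta=1-\frac1{2h},\qquad g=\Big\lceil\frac1{16\epsilon}\Big\rceil .$$
Then $\theta^h\ge1/2$, $g\epsilon\le1$ and $(g-1)\epsilon<1/16$.

**Algorithm 1: Stream with planted feature $J\in\{0,1,\dots,n\}$**

1. Take $F$ complete $b$-ary trees of height $h$. Number their leaves $1,\dots,FM$ from left to right.
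2. Independently for each feature $j\in[n]$ and each tree, give every node $I$ a label $\xi_{I,j}\in\{\pm1\}$. The root label is uniform. Each child independently copies its parent with probability $(1+\theta)/2$, and otherwise takes the opposite label.
3. Given the labels, draw independent signs $x_{l,j}$ for all leaves $l$ and features $j$, with means
$$\mu_{l,j}=\tfrac15\,\xi_{l,j}+\tfrac45\,\mathbf 1[j=J].$$
4. For $l=1,\dots,FM$, deliver $g$ copies of the record $(x_l,+1)$. After that, deliver $(0,+1)$.

The case $J=0$, with no planted feature, is the *null stream*. We write $|I|$ for the number of leaves below $I$. If the horizon ends before the last leaf, we extend the learner by steps that leave its state unchanged. This preserves privacy.

## III. Privacy Analysis

We compare probability measures by the triangular discrimination
$$\Delta(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}.$$
It satisfies data processing, $\sqrt\Delta$ is a metric, and $\Delta\le2\,\mathrm{KL}$ [15]. We write $P\psi=\int\psi\,dP$. A kernel $K$ acts on measures as $pK$ and on functions as $Ku$.

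Cauchy–Schwarz gives
$$|(P-Q)\psi|\le\sqrt{\Delta(P,Q)\,(P+Q)\psi^2}.\tag1$$
For $0\le\psi\le1$, the right side is at most $\frac12\Delta+\frac12(P+Q)\psi$. Hence
$$P\psi\le3\,Q\psi+\Delta(P,Q).\tag2$$
Finally, let $p_l=pK_1\cdots K_l$. The triangle inequality along the hybrids $p_lK'_{l+1}\cdots K'_i$, followed by data processing, gives
$$\Delta(p_i,\;pK'_1\cdots K'_i)\le i\sum_{l\le i}\Delta(p_{l-1}K_l,\;p_{l-1}K'_l).\tag3$$

### A. Sensitivity to Fluctuations

Fix a feature $j$. Let $Y_l$ consist of the state after leaf $l$, together with the labels of the *other* features at all common ancestors of leaves $l$ and $l+1$. These labels are all that is needed to continue generating the other features. If those features are unplanted and $x_{l,j}$ has mean $\mu$, then $Y_l$ is drawn from $Y_{l-1}$ by a kernel $K_{l,\mu}$ that is affine in $\mu$.

For each node $I$ and sign $s$, we define kernels $N_I^s$ and $A_I^s$. They describe the passage through $I$ given $\xi_{I,j}=s$, when $J=0$ and when $J=j$ respectively. For $\beta\in[-1,1]$ write
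$$\bar N_I=\tfrac12(N_I^++N_I^-),\qquad \dot N_I=\tfrac12(N_I^+-N_I^-),\qquad N_I^\beta=\bar N_I+\beta\dot N_I,$$
and likewise for $A$. At a leaf $l$, and at a node $I$ with children $I_1,\dots,I_b$,
$$N_l^s=K_{l,s/5},\quad A_l^s=K_{l,(4+s)/5},\quad N_I^s=N_{I_1}^{\theta s}\cdots N_{I_b}^{\theta s},\quad A_I^s=A_{I_1}^{\theta s}\cdots A_{I_b}^{\theta s}.\tag4$$
For $|\beta|\le\theta$ we have
$$N_I^\beta\ge\frac{\bar N_I}{2h},\qquad A_I^\beta\ge\frac{\bar A_I}{2h}.\tag5$$

**Definition 2 (Sensitivity).** For a law $p$ of $Y$ at the start of $I$, let $d(I,p)=\Delta(pN_I^+,pN_I^-)$. The total sensitivity is $D(I,p)=d(I,p)$ at a leaf, and otherwise
$$D(I,p)=d(I,p)+\sum_{i=1}^b\sum_{s=\pm1}D\big(I_i,\;pN_{I_1}^{\theta s}\cdots N_{I_{i-1}}^{\theta s}\big).$$

This quantity involves only the null stream.

**Lemma 1.** Let the algorithm be $(\epsilon,\delta)$-pan-private with $\delta e^M\le\epsilon/n$. Fix one tree. Let $D_j$ be the total sensitivity of its root for feature $j$, started from the null law of $Y$. Then
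$$\sum_{j=1}^nD_j\le160\,h^3(4h)^hM.$$

*Proof.* Fix a node $I$. Let $\xi\in\{\pm1\}^n$ be its labels, $\Pi$ the labels of all its proper ancestors, and $\sigma$ the state at the end of $I$. Given $\Pi$, the coordinates of $\xi$ are independent, each takes either value with probability at least $1/(4h)$, and $\xi$ is independent of the records before $I$.

Condition on $\Pi$. Let $Q_\xi$ be the law of $\sigma$ given $\xi$, and let $Q$ be its law averaged over $\xi$. Only $g|I|$ records lie in $I$, so group privacy and averaging give
$$Q_\xi(E)\le e^{|I|}Q(E)+1/n .$$
Apply this to $E=\{dQ_\xi/dQ>2e^{|I|}\}$. Since $e^{|I|}Q(E)\le Q_\xi(E)/2$, we get $Q_\xi(E)\le2/n$. Also $dQ_\xi/dQ\le(4h)^n$. Thus the mutual information satisfies
$$\mathrm I(\xi;\sigma\mid\Pi)\le|I|+\ln2+2\ln(4h)\le5h|I|.$$
Conditional independence of the coordinates gives $\sum_j\mathrm I(\xi_j;\sigma\mid\Pi)\le5h|I|$.

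Let $Q_j^\pm$ be the law of $\sigma$ given $\Pi$ and $\xi_j=\pm1$. By $\Delta\le2\,\mathrm{KL}$ and the triangle inequality,
$$\mathrm I(\xi_j;\sigma\mid\Pi)\ge\frac1{4h}\,\mathbb E\big[\mathrm{KL}(Q_j^+\|Q)+\mathrm{KL}(Q_j^-\|Q)\big]\ge\frac1{16h}\,\mathbb E\,\Delta(Q_j^+,Q_j^-).$$

Unrolling Definition 2 gives $D_j=\sum_I\sum_\pi d(I,p_{I,\pi})$. Here $\pi$ ranges over the values of $\Pi_j$, the labels of feature $j$ on the proper ancestors of $I$, and $p_{I,\pi}$ is the null law of $Y$ at the start of $I$ given $\Pi_j=\pi$. At the end of $I$, the variable $Y$ is a function of $(\sigma,\Pi_{-j})$, and $\Pi_{-j}$ is independent of $(\Pi_j,\xi_j)$. Therefore
$$d(I,p_{I,\pi})\le\mathbb E\big[\Delta(Q_j^+,Q_j^-)\mid\Pi_j=\pi\big].$$
Each $\pi$ has probability at least $(4h)^{-h}$. So node $I$ contributes at most $80h^2(4h)^h|I|$ to $\sum_jD_j$. The lemma follows from $\sum_I|I|=(h+1)M\le2hM$. ∎

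### B. From Fluctuations to a Persistent Bias

The planted means $3/5$ and $1$ lie outside the range of the null means $\pm1/5$, so we must extrapolate. At a leaf this is exact: because $K_{l,\mu}$ is affine, $\dot A=\dot N$ and $\bar A-\bar N=4\dot N$. We show that approximate versions of these two identities hold at every height. The essential point is that their error grows by a factor $O(h)$ per level, which does not depend on $b$.

**Lemma 2.** For any Markov kernels $K_{l,\mu}$ affine in $\mu$, any root $I$ and any law $p$,
$$\Delta(p\bar N_I,\,p\bar A_I)\le320\,h\,b^4(5000h)^{2h}\,D(I,p).$$

*Proof.* Write $\mathrm{Var}_Ku=Ku^2-(Ku)^2$ and $V_Iu=\mathrm{Var}_{\bar A_I}u$. If $K\ge\omega K'$, then $\mathrm{Var}_Ku\ge\omega\,\mathrm{Var}_{K'}u$, since a variance is a minimal mean squared deviation. By the law of total variance,
$$(\dot A_Iu)^2\le V_Iu\le1\qquad\text{when }|u|\le1.\tag6$$

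For $0\le k\le h$ set
$$\kappa_k=4\theta^{-k}\le8,\qquad \rho_k=\frac{(5000h)^{k-h}}{16hb^2},\qquad G=\Big(\frac{2b}{\rho_0}\Big)^2.$$
Then $4h\rho_k\le1/4$, $5b^2\rho_k\le1$ and $\rho_kG\ge200h$. For a node $I$ of height $k$, define
$$\mathrm{err}(I,p,u)=\max\big\{|p(\dot A_I-\dot N_I)u|,\ |p(\bar A_I-\bar N_I-\kappa_k\dot N_I)u|\big\}.$$
For $|\beta|,|\beta'|\le1$ it follows that
$$\big|p(A_I^{\beta'}-N_I^\beta)u-(\kappa_k+\beta'-\beta)\,p\dot N_Iu\big|\le2\,\mathrm{err}(I,p,u).\tag7$$
For $|\beta|\le\theta$, (1) and (5) give
$$|p\dot N_Iu|\le\sqrt{h\,d(I,p)\;pN_I^\beta u^2}.\tag8$$

We prove two statements by induction on $k$, for all $I$ of height $k$, all $p$, all $|u|\le1$ and all $|\beta|,|\beta'|\le\theta$:
$$\mathrm{err}(I,p,u)\le\rho_k\big(pV_Iu+G\,D(I,p)\big),\tag9$$
$$\Delta(pN_I^\beta,\,pA_I^{\beta'})\le5\rho_kG\,D(I,p).\tag{10}$$
The lemma is (10) with $k=h$ and $\beta=\beta'=0$. At leaves the error is zero, so (9) holds for $k=0$.

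*Step 1: (9) implies (10) at the same height.* Let $P=pN_I^\beta$, $Q=pA_I^{\beta'}$ and $u=(dQ-dP)/(dQ+dP)$. Abbreviate $\Delta=\Delta(P,Q)$ and $D=D(I,p)$. Then $\Delta=(Q-P)u=(P+Q)u^2$. By (5), $pV_Iu\le2h\,Qu^2\le2h\Delta$. Now (7), (8) and (9) give
$$\Delta\le10\sqrt{hD\Delta}+2\rho_k(2h\Delta+GD)\le\tfrac12\Delta+100hD+2\rho_kGD.$$
This proves (10).

It remains to prove (9) at a node $I$ of height $k+1$, assuming both statements at height $k$. A subscript $i$ on $N$, $A$ or $V$ now refers to the child $I_i$. For signs $s,s'$ put
$$p_i^s=pN_1^{\theta s}\cdots N_i^{\theta s},\qquad q_i^{s'}=pA_1^{\theta s'}\cdots A_i^{\theta s'},\qquad u_i^{s'}=A_{i+1}^{\theta s'}\cdots A_b^{\theta s'}u.$$
Also put
$$D=D(I,p),\qquad v=pV_Iu,\qquad B=v+GD,\qquad \eta=12h\rho_kB.$$
The choice of $G$ ensures
$$b\sqrt{DB}\le\rho_0B/2.\tag{11}$$

*Step 2: distances and variances inside $I$.* By (3), the statement (10) for the children, and Definition 2,
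$$\Delta(p_i^s,q_i^{s'})\le5b\rho_kGD\le GD/b,\qquad \Delta(p_i^+,p_i^-)\le bD.\tag{12}$$
The second bound uses $\Delta(p'N_l^\theta,p'N_l^{-\theta})=\theta^2d(I_l,p')$.

The following sum telescopes:
$$\sum_iq_{i-1}^{s'}\mathrm{Var}_{A_i^{\theta s'}}u_i^{s'}=\sum_i\big[q_i^{s'}(u_i^{s'})^2-q_{i-1}^{s'}(u_{i-1}^{s'})^2\big]=p\,\mathrm{Var}_{A_I^{s'}}u\le2v.$$
The last step uses $\bar A_I\ge A_I^{s'}/2$. By (5), $\sum_iq_{i-1}^{s'}V_iu_i^{s'}\le4hv$. Changing measure with (2) and (12), we obtain
$$\sum_ip_{i-1}^sV_iu_i^{s'}\le12hv+GD\le12hB.\tag{13}$$
The statement (9) for the children now gives
$$\sum_i\mathrm{err}(I_i,p_{i-1}^s,u_i^{s'})\le\rho_k(12hv+2GD)\le\eta.\tag{14}$$

The next two steps show that the four numbers
$$z^{s,s'}=\sum_ip_{i-1}^s\dot N_iu_i^{s'}$$
are nearly equal.

*Step 3: changing $s$.* By (14), replacing every $\dot N_i$ by $\dot A_i$ changes $z^{s,s'}$ by at most $\eta$. Next, (1), (6), (12) and (13) give
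$$\Big|\sum_i(p_{i-1}^+-p_{i-1}^-)\dot A_iu_i^{s'}\Big|\le\sum_i\sqrt{bD\,(p_{i-1}^++p_{i-1}^-)V_iu_i^{s'}}\le b\sqrt{24hDB}.$$
By (11) this is at most $\eta$. Hence $|z^{+,s'}-z^{-,s'}|\le3\eta$.

*Step 4: changing $s'$.* Let $\psi_i=(u_i^+-u_i^-)/2$, so that $|\psi_i|\le1$. Switching one factor at a time,
$$\psi_i=\theta\sum_{l>i}A_{i+1}^\theta\cdots A_{l-1}^\theta\,\dot A_lu_l^-.$$
Cauchy–Schwarz, Jensen's inequality and (6) give the first bound below. The second follows from (2), (12) and (13):
$$q_i^+\psi_i^2\le b\sum_lq_{l-1}^+V_lu_l^-\le b(36hv+4GD)\le36bhB.$$
Another use of (2) and (12) gives $p_i^s\psi_i^2\le109bhB$. Apply (8) with $\beta=\theta s$, and then (11):
$$|z^{s,+}-z^{s,-}|\le2\sum_i\sqrt{h\,d(I_i,p_{i-1}^s)\cdot109bhB}\le21bh\sqrt{DB}\le\eta.$$
Thus every $z^{s,s'}$ is within $4\eta$ of $z=z^{+,+}$.

*Step 5: the identities at $I$.* By telescoping,
$$p(A_I^{s'}-N_I^s)u=\sum_ip_{i-1}^s\big(A_i^{\theta s'}-N_i^{\theta s}\big)u_i^{s'}.$$
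By (7) and (14), this is within $2\eta$ of $(\kappa_k+\theta s'-\theta s)z^{s,s'}$. It is therefore within $42\eta$ of $(\kappa_k+\theta s'-\theta s)z$.

Average over uniform $s,s'$ with the weights $1$, $s'$ and $-s$. We find that $p(\bar A_I-\bar N_I)u$, $p\dot A_Iu$ and $p\dot N_Iu$ are within $42\eta$ of $\kappa_kz$, $\theta z$ and $\theta z$ respectively. Since $\kappa_{k+1}\theta=\kappa_k$,
$$\mathrm{err}(I,p,u)\le42(1+8)\eta=4536\,h\rho_kB\le\rho_{k+1}B.$$
This is (9), and the induction is complete. ∎

Combining the lemmas shows that the memory misses most planted features.

**Theorem 1 (Indistinguishability).** Let the algorithm be $(\epsilon,\delta)$-pan-private with $\delta e^M\le\epsilon/n$. For $0\le l\le FM$, let $P_{l,J}$ be the law of its state after leaf $l$ of Algorithm 1. Then
$$\sum_{j=1}^n\Delta(P_{l,0},P_{l,j})\le\gamma_h\,b^4F^2M,\qquad \gamma_h=51200\,h^4(5000h)^{2h}(4h)^h.$$

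*Proof.* Freezing the state after leaf $l$ preserves privacy, so we may assume $l=FM$. For each $j$, apply (3) to the kernels $\bar N$ and $\bar A$ of the $F$ roots. Each resulting term starts from a null law. Bound it by Lemma 2, and sum over $j$ with Lemma 1. ∎

## IV. Utility Analysis

**Definition 3.** The regret of an algorithm on a fixed stream is
$$R=\mathbb E\sum_{t=1}^T\sum_{i=1}^mf_t^i(w_t)-\min_{w\in W}\sum_{t=1}^T\sum_{i=1}^mf_t^i(w).$$

A learner that tracks the fluctuations perfectly gains $1/5$ per record, while the planted feature gains $4/5$. Theorem 1 therefore turns into a regret bound.

**Theorem 2.** There are absolute constants $C,n_0$ such that the following holds. Let $n\ge n_0$, $0<\epsilon\le1$ and $0\le\delta\le(\epsilon/n)^2$. Under Assumption 1, for all $m$ and $T$, every $(\epsilon,\delta)$-pan-private algorithm has a fixed stream on which
$$R\ge\frac15\min\Big\{mT,\ \frac{\sqrt{n\Lambda}}{\epsilon}\,e^{-C\sqrt{\ln\Lambda\,\ln\ln\Lambda}}\Big\}.$$
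In particular, $R\ge\frac15\min\{mT,\ n^{1-o(1)}/\epsilon\}$ when $\delta=0$.

*Proof.* We have $\Lambda\ge2\ln n$, so $\Lambda$ is large. Set
$$h=\big\lceil\sqrt{\ln\Lambda/\ln\ln\Lambda}\,\big\rceil,\qquad F=\big\lfloor\sqrt{n/\Lambda}\big\rfloor,$$
and let $b$ be the largest integer with $8\gamma_hb^{h+4}\le\Lambda$. Since $\ln\gamma_h=O(\sqrt{\ln\Lambda\ln\ln\Lambda})$, we have $2\le b\le\Lambda^{1/h}$. Maximality of $b$ gives
$$M\ge\frac{\Lambda}{8\gamma_h2^{h+4}b^4}\ge\Lambda\,e^{-O(\sqrt{\ln\Lambda\ln\ln\Lambda})}.$$
So the number $gFM$ of nonzero records is at least the second term of the minimum, for a suitable $C$.

Moreover $M\le\Lambda/2$, so $\delta e^M\le\sqrt\delta\le\epsilon/n$. Theorem 1 then gives, for every $l$,
$$\frac1n\sum_j\Delta(P_{l,0},P_{l,j})\le\frac18.\tag{15}$$

Run Algorithm 1 with $J$ uniform in $[n]$. Consider a record of leaf $l$ within the horizon, and let $w$ be the model used on it. Let $w'$ be the model that would be used if the earlier records of the same leaf were replaced by $(0,+1)$. At most $g-1$ records change. For each realization of the stream, group privacy bounds the total variation distance between $w$ and $w'$ by
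$$(e^{1/16}-1)(1+\delta/\epsilon)\le1/10.$$
Gains lie in $[-1,1]$, so $\mathbb E\langle w,x_l\rangle\le\mathbb E\langle w',x_l\rangle+1/5$.

The model $w'$ is a randomized function of the state after leaf $l-1$. Given $J$ and the labels, it is independent of $x_l$. Hence
$$\mathbb E\langle w',x_l\rangle=\mathbb E\langle w',\mu_l\rangle\le\tfrac15+\tfrac45\,\mathbb E|w'_J|.$$
Write $\mathbb E_0$ for expectation under the null stream. By (2) and (15),
$$\mathbb E|w'_J|\le\frac3n\,\mathbb E_0\|w'\|_1+\frac18\le\frac14 .$$
The learner's expected gain on this record is thus at most $3/5$. The $J$-th standard basis vector has expected gain $4/5$.

Zero records contribute nothing, so the regret averaged over the stream is at least $\frac15\min\{mT,gFM\}$. The stream is independent of the learner's coins, so some fixed stream attains this bound. ∎

The next theorem combines the counters of [6], [7] with the analysis of [8]. We include the proof to confirm that it applies in the same model.

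**Theorem 3.** Let $0<\epsilon\le1$ and $0\le\delta\le1/2$. Under Assumption 1, and with secret links if $m>1$, there is an $(\epsilon,\delta)$-pan-private algorithm whose regret on every fixed stream satisfies
$$R\le m\sqrt{2T\ln(2n)}+O\Big(\frac{\sqrt{n\Lambda}}\epsilon\,\ln^2(2T)\ln(2n)\Big).$$

*Proof.* Forward each record to one center. This center keeps a vector counter for every dyadic interval of rounds, on $H=\lceil\log_2T\rceil+1$ levels. A counter starts from a fresh noise vector, adds $yx$ for each record in its interval, and adds a second noise vector when the interval ends.

Split each interval at the moment of the invasion, allowing empty parts. The state and all final counter values are functions of the sums over these parts, each with its own noise vector. Changing a record changes $H$ of these sums. The $\ell_1$ sensitivity is therefore $2nH$, and the $\ell_2$ sensitivity is $2\sqrt{nH}$. If $\Lambda=n$, use Laplace noise of scale $2nH/\epsilon$. Otherwise use Gaussian noise of standard deviation $O(\sqrt{nH\ln(1/\delta)}/\epsilon)$. The standard guarantees for these mechanisms [16] give privacy, and the models below are postprocessing.

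Let $S_t$ be the sum of $yx$ over the first $t$ rounds. Before round $t$, add up the at most $H$ completed counters that cover the past. Add fresh noise vectors until exactly $2H$ are present. The result $\tilde S_{t-1}$ is distributed as $S_{t-1}+Z$, where the law of $Z$ does not depend on $t$. Publish
$$w_t=\nabla\varphi(\tilde S_{t-1})\in W,\qquad \varphi(S)=\frac1\alpha\ln\sum_j\big(e^{\alpha S_j}+e^{-\alpha S_j}\big).$$

Since the stream is fixed, the expected gain is unchanged if a single $Z$ is used in every round. For $\|a\|_\infty\le m$, Hoeffding's lemma gives
$$\varphi(S+a)\le\varphi(S)+\langle\nabla\varphi(S),a\rangle+\alpha m^2/2.$$
Sum over the rounds and use $\|S\|_\infty\le\varphi(S)\le\|S\|_\infty+\ln(2n)/\alpha$. The best fixed model gains $\|S_T\|_\infty$, so
$$R\le\frac{\ln(2n)}\alpha+\frac{\alpha m^2T}2+2\,\mathbb E\|Z\|_\infty.$$
For either noise, $\mathbb E\|Z\|_\infty=O(\sqrt{n\Lambda}\,H^2\ln(2n)/\epsilon)$. Optimizing $\alpha$ finishes the proof. ∎

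The zero model has regret at most $mT$. Even without privacy, giving all centers the same fresh random sign in each round forces regret $\Omega(m\sqrt T)$. Thus, under the hypotheses of Theorem 2 and with secret links, the minimax regret is
$$\min\Big\{mT,\ m\sqrt T+\frac{\sqrt{n\Lambda}}\epsilon\Big\}$$
up to a factor $\Lambda^{o(1)}\,\mathrm{polylog}(nT)$. We draw three observations.

1) *One invasion is costly.* Take $m=1$ and constant $\epsilon$. Reaching a small constant average regret takes $\mathrm{polylog}(n)$ rounds without an invasion [3]. With one invasion it takes $n^{1/2\pm o(1)}$ rounds when $\delta=n^{-3}$, and $n^{1\pm o(1)}$ rounds when $\delta=0$.

2) *Sparse data help where sparse models do not.* The comparator in Theorem 2 has one nonzero weight. If instead every $x$ has at most $s$ nonzero entries, with $n_0\le s\le n$, the privacy term becomes $\sqrt{s\min\{s,\ln(1/\delta)\}}/\epsilon$, up to the same factors. For the lower bound, use only $s$ features. For the upper bound, the sensitivities become $2sH$ and $2\sqrt{sH}$.

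3) *The noise scale of [1] must be paid at least once.* That work assumes gradients of Euclidean norm at most $L$ and calibrates its noise to $\sqrt nL/\epsilon$. For $L\le\sqrt n$, multiply our features by $L/\sqrt n$. Every $(\epsilon,0)$-pan-private learner over $W$ then has regret at least $n^{1/2-o(1)}L/\epsilon$ once $mT\ge n/\epsilon$.

## V. Conclusion

For hinge-loss learning over the $\ell_1$ ball on arbitrary fixed streams, we determined the price of privacy against one invasion up to subpolynomial and logarithmic factors. Under pure privacy it is almost linear in the dimension, even when a single feature is the target and all links are secret. Two questions remain open. One is whether the factor $\Lambda^{o(1)}$ can be removed. The other is whether the same lower bound holds for i.i.d. records, where the fluctuations used here are unavailable.

## References

[1] C. Li, P. Zhou, Y. Zhou, K. Bian, T. Jiang, and S. Rahardja, "Distributed private online learning for social big data computing over data center networks," arXiv:1602.06489, 2016.

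[2] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, and S. Yekhanin, "Pan-private streaming algorithms," ICS, 2010.

[3] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private online prediction from experts: Separations and faster rates," COLT, 2023.

[4] F. Gao, R. Huang, and J. Yang, "Federated online prediction from experts with differential privacy: Separations and regret speed-ups," arXiv:2409.19092, 2024.

[5] A. Cheu and J. Ullman, "The limits of pan privacy and shuffle privacy for learning and estimation," STOC, 2021.

[6] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum, "Differential privacy under continual observation," STOC, 2010.

[7] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, 2011.

[8] N. Agarwal and K. Singh, "The price of differential privacy for online learning," ICML, 2017.

[9] K. Amin, M. Joseph, and J. Mao, "Pan-private uniformity testing," COLT, 2020.

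[10] D. Mir, S. Muthukrishnan, A. Nikolov, and R. Wright, "Pan-private algorithms: When memory does not help," arXiv:1009.1544, 2010.

[11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," FOCS, 2010.

[12] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, 2016.

[13] W. Evans, C. Kenyon, Y. Peres, and L. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, 2000.

[14] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," STOC, 2014.

[15] F. Topsøe, "Some inequalities for information divergence and related measures of discrimination," *IEEE Trans. Inf. Theory*, 2000.

[16] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.
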